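# Efficient inference for impulse response functions under sequential exogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ballinari and Wehrli estimate the impulse response to a binary treatment from one time series by double machine learning. Their asymptotic variance $V_0$ is the long-run variance of the doubly robust score. We show that their sequential exogeneity condition permits a smaller variance. We correct their estimator by using functions of the past as instruments. The corrected estimator is asymptotically normal at the parametric rate, and its variance never exceeds $V_0$ and approaches a limit $V_*$ as instruments are added. No Markov property or volatility model is needed. The correction involves auxiliary regressions. Under an entropy-type condition on the original nuisance functions, a sequential balancing rule removes all rate and smoothness requirements on these regressions. We prove that $V_*$ is the local asymptotic minimax bound at Markov laws and at non-Markov laws satisfying a rank condition. In the latter case we construct one data-driven estimator that attains it. For geometrically ergodic Markov processes with bounded outcomes, $V_*$ decays geometrically in the horizon while $V_0$ tends to a positive constant.

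**JEL classification:** C14, C22, C51

## 1 Introduction

How a time series reacts to an intervention, and for how long, is a central question in macroeconomics, finance and medicine. A central bank, for instance, wants to know the path of unemployment after a change in its policy rate (Angrist, Jordà and Kuersteiner, 2018). The answer is summarized by the impulse response function (IRF). It usually has to be learned from one short history, so precision matters.

Local projections (Jordà, 2005) estimate the IRF one horizon at a time, and Rambachan and Shephard (2021) give conditions under which the estimand is an average treatment effect. Ballinari and Wehrli (2024), henceforth BW, use this link to carry double/debiased machine learning (DML; Chernozhukov et al., 2018) over to a single time series. Their main result, Theorem 4, states that the cross-fitted average of the doubly robust score is asymptotically normal, with the long-run variance $V_0$ of that score. Later work covers continuous shocks (Gonçalves et al., 2026) and other ways of splitting the sample (Ciganovic, D'Amario and Tancioni, 2026). It again obtains the long-run variance of a score taken from the *i.i.d.* theory.

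The doubly robust score is efficient for independent data (Hahn, 1998). BW, however, also assume that the past does not help to predict outcomes once the current covariates and treatment are known. They use this condition to control a remainder term. Here, we use the fact that it makes every function of the past a valid instrument. We construct a corrected estimator that lowers the variance in their theorem (Theorem 2), and we determine how far it can be lowered (Theorems 4 and 5). The ratio of the two variances can grow exponentially with the horizon (Theorem 7). The improvement needs a hypothesis beyond convergence rates for the original learners, and we show that some such hypothesis is unavoidable (Theorem 6).

Our work relates to the literature on optimal instruments (Hansen, 1985; Chamberlain, 1987) and on overidentified models with unknown functions (Ai and Chen, 2012; Chen and Santos, 2018; Chen, Liao and Wang, 2023). For linear local projections, Guo, Wang and Xu (2026) gain precision by using extra lags as instruments, and Xu (2026) studies efficiency with a growing lag order. Vianna (2026) compares efficiency bounds for weighted average effects of an *i.i.d.* shock. In Markov decision processes, Kallus and Uehara (2020) gain efficiency by projecting weights on the current state. Our formula for the Markov case uses their idea, together with the efficiency theory of Greenwood and Wefelmeyer (1995). The model studied here differs in combining unknown regression functions, overlapping forecast errors and higher moments that may depend on the whole past.

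Our balancing rule is an instance of defensive forecasting (Vovk, Takemura and Shafer, 2005), run on interleaved subsequences as in Weinberger and Ordentlich (2002). That balancing can replace a convergence rate for weights was shown for independent data by Hirshberg and Wager (2021).

Section 2 introduces the model. Section 3 develops the estimator, Section 4 treats efficiency, and Section 5 quantifies the gain. Section 6 concludes. All proofs are in the Appendix.

## 2 Notation and identification

### 2.1 Notation

Let $O_t=(X_t,D_t,Y_t)$, $t\in\mathbb Z$, have law $P$. Here $X_t$ is a vector of covariates that may contain lags, $D_t$ is a binary treatment and $Y_t$ is a real outcome. We fix a horizon $h\ge0$ and observe $O_1,\dots,O_{T+h}$. Put $W_t=(X_t,D_t)$ and

$$\mathcal G_t=\sigma(O_u:u\le t),\qquad \mathcal H_t=\mathcal G_{t-1}\vee\sigma(X_t),\qquad \mathcal F_t=\mathcal G_{t-1}\vee\sigma(W_t).$$

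The nuisance functions are $\mu_k(W_t)=\mathbb E[Y_{t+k}\mid W_t]$ and $e(X_t)=\mathbb E[D_t\mid X_t]$. Their residuals are $\varepsilon_{k,t}=Y_{t+k}-\mu_k(W_t)$ and $\zeta_t=D_t-e(X_t)$. With $\tau_k(x)=\mu_k(x,1)-\mu_k(x,0)$, the IRF and the doubly robust score are

$$\theta=\mathbb E[\tau_h(X_t)],\qquad g_t=\tau_h(X_t)+\omega_t\varepsilon_{h,t},\qquad \omega_t=\frac{\zeta_t}{e(X_t)(1-e(X_t))}.$$

We write $\|\cdot\|_q$ for the $L_q(P)$ norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L_2(P)$ norm and inner product. The mixing coefficients of $(O_t)$ are $\alpha(\cdot)$ and $\beta(\cdot)$.

Let $\mathbb M$ be the Hilbert space of $m\in L_2(\mathcal F_1)$ with $\mathbb E[m\mid\mathcal F_0]=0$, and let $m_t$ be $m$ shifted by $t$ periods. Following Gordin (1969), a stationary sequence $A_t$ has *martingale part* $M(A)\in\mathbb M$ if $\|\sum_{t=1}^T(A_t-M(A)_t)\|=o(\sqrt T)$. The martingale part is unique and linear in $A$. Inner products of martingale parts are long-run covariances.

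**Assumption 1.**

1. $(O_t)$ is strictly stationary, $\beta(s)\to0$, and $\mathbb E[Y_0^2]<\infty$.
2. $\eta\le e\le1-\eta$ for some $\eta>0$.
3. $\tau_h(X_t)-\theta$ has a martingale part.

By Lemma 1, the last condition follows from the familiar requirement

$$\mathbb E|Y_0|^q<\infty\quad\text{and}\quad\sum_{s\ge1}\alpha(s)^{1-2/q}<\infty\quad\text{for some }q>2.\tag{1}$$

BW impose the analogue of (1) on the score. For cross-fitting, earlier versions of their paper use $\alpha$-mixing with a rate. Their version of December 2026 uses $\beta$-mixing without a rate, as we do. They require only weak stationarity of the score.

### 2.2 Identification and overidentifying restrictions

Under unconfoundedness, $\theta$ is an average causal effect (BW, Theorem 1). Our results use only the following condition.

**Assumption 2.** For some $H\in\{h,h+1,\dots,\infty\}$, we have $\mathbb E[Y_{t+k}\mid\mathcal F_t]=\mu_k(W_t)$ for all integers $0\le k\le H$, and $\mathbb E[D_t\mid\mathcal H_t]=e(X_t)$.

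The case $H=\infty$ is the sequential exogeneity condition of BW (their Assumption 5). We index these equations by the set $\mathcal K$, consisting of the horizons $k\le H$ and a label $\mathrm D$ for the treatment equation. For a horizon $k$, put $(W_{k,t},\mathcal F_{k,t})=(W_t,\mathcal F_t)$. For $k=\mathrm D$, put $(\mu_k,\varepsilon_{k,t},W_{k,t},\mathcal F_{k,t})=(e,\zeta_t,X_t,\mathcal H_t)$.

A *centred weight* for equation $k$ is a stationary, $\mathcal F_{k,t}$-measurable sequence $u_t$ with $\mathbb E[u_t\mid W_{k,t}]=0$. The product $u_t\varepsilon_{k,t}$ has mean zero, and keeps mean zero when $\mu_k$ is replaced by a wrong function. Subtracting it from $g_t$ therefore preserves both the estimand and Neyman orthogonality.

Let $\mathbb C\subset\mathbb M$ be the closed span of $M(u\varepsilon_k)$ over $k\in\mathcal K$ and bounded centred weights $u$. Let $\psi=M(g-\theta)$, and let $\psi_*$ be its projection on $\mathbb C^\perp$. These martingale parts exist by Lemma 1. Define

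$$V_0=\|\psi\|^2,\qquad V_*=\|\psi_*\|^2 .$$

The first quantity is the variance in Theorem 4 of BW.

## 3 Estimation

We first treat the nuisance functions as known and then estimate them.

### 3.1 An oracle estimator

An *instrument* is a pair $(k_j,f_j)$. Here $k_j\in\mathcal K$, and $f_{j,t}\in[-1,1]$ is a known function of finitely many of the variables generating $\mathcal F_{k_j,t}$.

A list of instruments is *complete* if, for each $k$, every $\mathcal F_{k,0}$-measurable variable with values in $[-1,1]$ is a limit in probability of instruments with $k_j=k$. Polynomials with rational coefficients, clipped to $[-1,1]$, form a list that is complete under every law.

Put

$$\bar f_j(W_{k_j,t})=\mathbb E[f_{j,t}\mid W_{k_j,t}],\qquad u_{j,t}=f_{j,t}-\bar f_j(W_{k_j,t}),\qquad z_{j,t}=u_{j,t}\varepsilon_{k_j,t},$$

and $z_t=(z_{1,t},\dots,z_{J,t})'$. Let $\Omega$ be the long-run covariance matrix of $(g_t,z_t')'$, and define

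$$\lambda_J=(\Omega_{zz}+J^{-1}I)^{-1}\Omega_{zg},\qquad\psi_J=\psi-\lambda_J'M(z),\qquad V_J=\|\psi_J\|^2.\tag{2}$$

The ridge term allows redundant instruments. For $J=0$ there is no correction.

**Theorem 1.** *Under Assumptions 1 and 2,*

$$T^{-1/2}\sum_{t=1}^T(g_t-\lambda_J'z_t-\theta)\xrightarrow{d}\mathcal N(0,V_J),\qquad V_*\le V_J\le V_0 .$$

*We have $V_J<V_0$ whenever $\Omega_{zg}\ne0$. For a complete list, $V_J\to V_*$ as $J\to\infty$.*

### 3.2 The double machine learning estimator with instruments

Let $L=\lceil\log T\rceil$. Cut the sample into $\lfloor T/L\rfloor$ consecutive blocks $B$ of length $L$, and set

$$\langle y,y'\rangle_{\mathrm b}=\frac1T\sum_B\Big(\sum_{t\in B}y_t\Big)\Big(\sum_{t\in B}y'_t\Big),$$

with seminorm $\|\cdot\|_{\mathrm b}$. Instrument values and residuals that would need data outside the sample are set to zero.

> **Procedure 1: DML estimator with $J$ instruments**
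>
> 1. Split $\{1,\dots,T\}$ into a fixed number $K\ge2$ of consecutive folds of equal length. For each fold, fit learners $\hat\mu_k$, $k\in\{\mathrm D,h,k_1,\dots,k_J\}$, on the dates more than $b_T$ periods away. Use them to compute $\hat g_t$ and $\hat\varepsilon_{k,t}$ on the fold. Put $\hat\theta_0=T^{-1}\sum_t\hat g_t$.
> 2. Compute centring values $p_{j,t}\in[-1,1]$ as in Assumption 4. Put $\hat z_{j,t}=(f_{j,t}-p_{j,t})\hat\varepsilon_{k_j,t}$.
> 3. Let $\hat\Omega$ be the Gram matrix of $(\hat g-\hat\theta_0,\hat z_1,\dots,\hat z_J)$ under $\langle\cdot,\cdot\rangle_{\mathrm b}$. Compute $\hat\lambda$ from $\hat\Omega$ as in (2), and return $\hat\theta_J=\hat\theta_0-T^{-1}\sum_t\hat\lambda'\hat z_t$.

Step 1 is the estimator of BW.

**Assumption 3.** The buffer satisfies $b_T\to\infty$. For each equation $k$ in use there is a deterministic rate $r_{k,T}=O(T^{-c})$, for some $c>0$, such that the following holds.

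1. With probability tending to one, $\|\hat\mu_k-\mu_k\|\le r_{k,T}$ and $\eta\le\hat e\le1-\eta$ for every fold.
2. $r_{h,T}\,r_{\mathrm D,T}=o(T^{-1/2})$.

The second condition is the product rate of BW. They too use polynomial rates for variance estimation. Here the exponent may be arbitrarily small.

The centring values can come from a regression of $f_{j,t}$ on $W_{k_j,t}$. This regression predicts the past from the present, and nothing in the model makes it easy to learn. The following alternative avoids that difficulty.

For each equation, fix a *dictionary* $\phi_1=0,\phi_2,\phi_3,\dots$ of functions of $W_{k,t}$ that is dense in $L_2$. Write $[x]_c$ for $x$ clipped to $[-c,c]$.

> **Procedure 2: Sequential centring of a sequence $f_t\in[-1,1]$ for equation $k$ on one fold**
>
> 1. Put $\phi_0=\hat\mu_k$. For each triple of integers $\kappa=(i,i',l)$ with $i,i'\ge0$ and $l\ge1$, define
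> $$v_{\kappa,t}=\big[\,l\,(\phi_i-\phi_{i'})(W_{k,t})/\sqrt T\,\big]_{1/4},\qquad\pi_\kappa=\{(i+2)(i'+2)(l+1)\}^{-2}.$$
> Add one index $\circ$, with $v_{\circ,t}=-p_t/(4\sqrt T)$ and $\pi_\circ=1/2$.
> 2. Going through the fold in time order, compute
> $$w_{\kappa,t}=\pi_\kappa\prod_u\{1+(f_u-p_u)v_{\kappa,u}\},\qquad p_t=\Big[\frac{4\sqrt T}{w_{\circ,t}}\sum_{\kappa\ne\circ}w_{\kappa,t}v_{\kappa,t}\Big]_1 .$$
> The product runs over the dates $u=t-L,t-2L,\dots$ in the fold.

The rule makes $f_t-p_t$ nearly orthogonal, in the sample, to every difference of dictionary elements. It does so without looking ahead, which preserves the martingale structure of the residuals. As it sums over countably many indices, it is a theoretical construction rather than a fast algorithm.

**Assumption 4.** For each instrument in use, with $k=k_j$, one of the following holds.

(a) *Centring by regression.* Condition (1) holds and $p_{j,t}=\hat f_j(W_{k,t})$, where $\hat f_j$ is a cross-fitted learner with values in $[-1,1]$. With probability tending to one, $\|\hat\mu_k-\mu_k\|_q\le C$ and $\|\hat f_j-\bar f_j\|\le r'_{j,T}$. Here $r'_{j,T}\to0$ and $r'_{j,T}r_{k,T}=o(T^{-1/2})$.

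(b) *Sequential centring.* The values $p_{j,t}$ come from Procedure 2, and for some $\gamma>1/2$,

$$\min_{1\le i\le2^n}\|\mu_k-\phi_i\|=O(n^{-\gamma}).\tag{3}$$

Alternative (b) places no condition on $\bar f_j$ and needs no mixing rate. Suppose $\mu_k$ lies in a class covered by $\exp(Cx^{-p})$ uniform balls of radius $x$, where $p<2$. Listing the centres for $x=1/2,1/4,\dots$ gives (3) with $\gamma=1/p$. This includes Hölder classes on a cube with smoothness above half the dimension.

The minimax regression rate for entropy exponent $p$ is $T^{-1/(2+p)}$ (Yang and Barron, 1999). Thus $p<2$ is the range in which the usual $o(T^{-1/4})$ rate is available. Countably many dictionaries can be interleaved, so neither the class nor $\gamma$ has to be known.

The following theorem is our main result.

**Theorem 2.** *Under Assumptions 1–4, for each fixed $J\ge0$,*

$$\sqrt T(\hat\theta_J-\theta)=T^{-1/2}\sum_{t=1}^T\psi_{J,t}+o_p(1)\xrightarrow{d}\mathcal N(0,V_J).$$

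*If the assumptions hold for a complete list, there is a sequence $J_T\to\infty$ with $\sqrt T(\hat\theta_{J_T}-\theta)\xrightarrow{d}\mathcal N(0,V_*)$.*

The case $J=0$ is the conclusion of BW. The sequence $J_T$ may depend on $P$. Section 4.2 removes this dependence under a rank condition.

### 3.3 Variance estimation and inference

**Theorem 3.** *Under Assumptions 1–4, $\hat V_J=(1,-\hat\lambda')\hat\Omega(1,-\hat\lambda')'\to V_J$ in probability.*

If $V_J>0$, the usual normal interval with standard error $(\hat V_J/T)^{1/2}$ is therefore asymptotically valid. With sequential centring, this needs only two moments of the outcome. The variance theorem of BW uses more than four moments of the score.

## 4 Efficiency

### 4.1 A lower bound

Let $\nu_k=\mathbb E[Y_k\mid\mathcal H_1]-\mathbb E[Y_k\mid\mathcal F_0]$ be the revision in the forecast of $Y_k$ when $(Y_0,X_1)$ is revealed.

**Assumption 5.** One of the following holds.

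(a) *Markov law.* The conditional law of $(Y_t,X_{t+1})$ given $\mathcal F_t$ depends only on $W_t$.

(b) *Rank condition.* $H<\infty$, and for some $q>2$ we have $\mathbb E[|\varepsilon_{k,0}|^q\mid\mathcal F_0]\le C$ for $0\le k\le H$. The vector $\nu=(\nu_0,\dots,\nu_H)'$ satisfies $\mathbb E[\nu\nu'\mid\mathcal F_0]\succeq cI$ for some $c>0$.

We perturb the transition law and hold the initial history fixed. A *path* with bounded score $s\in\mathbb M$ is a family of $\mathcal F_1$-measurable variables $\rho_\delta$, for $\delta$ near zero, such that

$$\rho_0=1,\qquad \mathbb E[\rho_\delta\mid\mathcal F_0]=1,\qquad \|(\rho_\delta-1)/\delta-s\|_\infty\to0 .$$

Let $Q_\delta$ have density $\prod_{t=0}^{n-1}\rho_{\delta,t}$ with respect to $P$ on $\mathcal F_n$.

The path is *admissible* if Assumption 2 holds exactly under each $Q_\delta$ for all $t\ge1$, with functions $\mu_k^\delta$ and $e^\delta$ that do not depend on $t$. The law $Q_\delta$ is time-homogeneous but need not be stationary. Its IRF is therefore defined as $\theta_T(\delta)=T^{-1}\sum_{t=1}^T\mathbb E_{Q_\delta}[\tau_h^\delta(X_t)]$.

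Throughout, $\ell(x)\ge0$ is a bounded, continuous, nondecreasing function of $|x|$, and $\bar\ell(V)$ is its mean under $\mathcal N(0,V)$.

**Theorem 4.** *Under Assumptions 1, 2 and 5, every sequence of estimators $\check\theta$ satisfies*

$$\sup_{\text{admissible paths}}\ \sup_{\text{finite }I\subset\mathbb R}\ \liminf_{T\to\infty}\ \max_{r\in I}\ \mathbb E_{Q_{r/\sqrt T}}\,\ell\Big(\sqrt T\{\check\theta-\theta_T(r/\sqrt T)\}\Big)\ \ge\ \bar\ell(V_*).\tag{4}$$

*Under the conditions of Theorem 2, the left side equals $\bar\ell(V_J)$ for $\hat\theta_J$. Under Assumption 5(a), with $\bar\omega_l(W_0)=\mathbb E[\omega_{-l}\mid W_0]$,*

$$\psi_*=M(\tau_h-\theta)+\sum_{l=0}^h\bar\omega_l(W_0)\,\nu_{h-l}+\sum_{l=1}^h\bar\omega_l(W_1)\,\tau_{h-l}(X_1)\,\zeta_1 .\tag{5}$$

Under Assumption 5(b), the paths in the proof move each nuisance function along a straight line. The direction can be taken from any dense set of bounded functions, so smooth perturbations already yield the bound.

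### 4.2 An estimator that attains the bound

Order a complete list so that $f_j$ uses at most $j$ lags, inserting zero instruments if necessary. For each equation, fix nested Borel partitions of the range of $W_{k,t}$ that generate the Borel sets. The $J$th partition has at most $J$ cells.

> **Procedure 3: Efficient DML estimator**
>
> 1. Put $J=\lceil\log\log T\rceil$. For $j\le J$ and each cell $A$ of the $J$th partition, compute
> $$\hat f_{j,A}=\frac{T^{-1}\sum_tf_{j,t}\mathbf 1\{W_{k_j,t}\in A\}}{\max\big(1/L,\ T^{-1}\sum_t\mathbf 1\{W_{k_j,t}\in A\}\big)} .$$
> Run Procedure 1 with $p_{j,t}=\hat f_{j,A}$ for the cell containing $W_{k_j,t}$, and keep $\hat\lambda$.
> 2. Draw an independent uniform $U\in[0,1]$. Round all $\hat f_{j,A}$ and $\hat\lambda_j$ down to the grid $(U+\mathbb Z)/L$. With the rounded numbers, form $a_{k,t}=\sum_{j\le J:\,k_j=k}\hat\lambda_j(f_{j,t}-p_{j,t})$.
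> 3. For each $k$ and each fold, apply Procedure 2 to $f_t=[a_{k,t}/L]_1$, and put $\hat a_{k,t}=L(f_t-p_t)$.
> 4. With $\hat g^*_t=\hat g_t-\sum_k\hat a_{k,t}\hat\varepsilon_{k,t}$, return $\hat\theta_*=T^{-1}\sum_t\hat g_t^*$ and $\hat V_*=\|\hat g^*-\hat\theta_*\|_{\mathrm b}^2$.

Random rounding makes the preliminary estimates coincide, with high probability, with numbers that do not depend on the data. We borrow this device from Impagliazzo et al. (2022).

**Theorem 5.** *Suppose Assumptions 1–3 and 5(b) hold, together with (1), with (3) for all $k\in\mathcal K$, and with $b_T\ge L$. Then*

$$\sqrt T(\hat\theta_*-\theta)=T^{-1/2}\sum_{t=1}^T\psi_{*,t}+o_p(1)\xrightarrow{d}\mathcal N(0,V_*),\qquad\hat V_*\xrightarrow{p}V_*,$$

*and $\hat\theta_*$ attains equality in (4).*

### 4.3 The role of Assumption 4

Good learners for $\mu_k$ and $e$ are not enough to improve uniformly on BW. Take $h=1$, and let $\sigma:[0,1]\to\{-1,1\}$ have integral zero. Consider the following process.

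- $D_t$ is a fair coin independent of $\mathcal H_t$, and $S_t=2D_t-1$.
- Given $\mathcal G_{t-1}$, the covariate $X_t$ has density $1+T^{-1/8}S_{t-1}\sigma(x)$ on $[0,1]$.
- Given $\mathcal F_t$, the outcome $Y_t\in\{-1,1\}$ has mean $rT^{-3/8}\sigma(X_t)$.

These laws are bounded, 1-dependent and Markov, and they satisfy Assumption 2 with $H=\infty$. We have $\mu_1(W_t)=rS_t/\sqrt T$, $\mu_k=0$ for $k\ge2$, and $\theta=2r/\sqrt T$.

For bounded $r$, the learner $\hat e=1/2$ is exact and the learners $\hat\mu_k=0$ have error $O(T^{-3/8})$. Moreover $V_0\to4$, while (5) gives $V_*\to0$.

**Theorem 6.** *In this family, every sequence of estimators satisfies*

$$\sup_{R>0}\ \liminf_{T\to\infty}\ \sup_{|r|\le R,\ \sigma}\mathbb E\,\ell\big(\sqrt T(\check\theta-\theta)\big)\ge\bar\ell(4).$$

For the instrument $S_{t-1}$ in equation $k=0$, the learner $\hat f=0$ has error $T^{-1/8}$. The product in Assumption 4(a) is thus $O(T^{-1/2})$ rather than $o(T^{-1/2})$, and the whole gain is lost.

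## 5 Comparison to the uncorrected estimator

### 5.1 Two illustrative examples

In both examples, $D_t$ is a fair coin independent of $\mathcal H_t$, and $\epsilon_t$ is standard normal and independent of $\mathcal F_t$.

First, let $Y_t=\varrho Y_{t-1}+\epsilon_t$ with $|\varrho|<1$, and $X_t=Y_{t-1}$. The treatment has no effect, but the analyst does not know this. Then $\nu_k=\varrho^k\epsilon_0$, $\tau_k=0$, and $\bar\omega_l=0$ for $l\ge1$. Hence

$$V_0=4\sum_{k=0}^h\varrho^{2k},\qquad V_*=4\varrho^{2h}.$$

For $\varrho=0.6$ and $h=5$, the ratio is about 258. Asymptotic confidence intervals become about 16 times shorter.

Second, let $h=H=0$, let $X_t$ be constant, and let $Y_t=\theta D_t+\sigma_t\epsilon_t$. Suppose Assumption 1 holds and that $\sigma_t$ is $\mathcal G_{t-1}$-measurable and bounded away from zero and infinity.

Put $s=\omega_0\epsilon_0/(\sigma_0\mathbb E[\sigma_0^{-2}])$. Lemma 1(i) shows that $s\perp\mathbb C$. Also $\psi-s\in\mathbb C$, with centred weight $\omega_t(1-\sigma_t^{-2}/\mathbb E[\sigma_0^{-2}])$. Thus $V_0=4\mathbb E[\sigma_0^2]$ and $V_*=4/\mathbb E[\sigma_0^{-2}]$. This is the classical gain from weighting, which the Markov formula (5) would miss.

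### 5.2 Long horizons

The first example reflects a general pattern.

**Theorem 7.** *Let Assumptions 1, 2 and 5(a) hold for every $h$, and let $Y_0$ be bounded. Suppose that for some $\varrho\in(0,1)$ and all mean-zero $\phi$, $\|\mathbb E[\phi(W_l)\mid W_0]\|\le C\varrho^l\|\phi(W_0)\|$ for every $l$. Then, as $h\to\infty$,*

$$V_*=O(\varrho^h),\qquad V_0\to\mathbb E[\omega_0^2]\operatorname{Var}(Y_0).$$

## 6 Conclusion

Sequential exogeneity carries information about the IRF that the doubly robust score leaves unused. We have shown how to recover it while keeping the nuisance functions nonparametric, and that the resulting variance is optimal under Assumption 5. For other laws, including non-Markov laws with $H=\infty$, Theorem 2 still delivers $V_*$, but we do not claim that it is optimal. Our results are asymptotic. Finite-sample performance and fast versions of Procedure 2 are left for future work.

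## Appendix: Proofs

The letters $c$ and $C$ denote positive constants whose values may change. We ignore the $O(\log T)$ boundary dates affected by missing lags or leads, whose contributions vanish.

The process is ergodic because it is $\beta$-mixing. We use the ergodic theorem, the central limit theorem for stationary ergodic square-integrable martingale differences, Le Cam's third lemma, and the following two results.

*Covariance inequality* (Hall and Heyde, 1980, Appendix III). For $2<q\le\infty$, variables $A,A'$ whose $\sigma$-fields have mixing coefficient $\alpha$ satisfy $|\operatorname{Cov}(A,A')|\le8\alpha^{1-2/q}\|A\|_q\|A'\|_q$.

*Minimax theorem* (van der Vaart and Wellner, 1996, Theorem 3.11.5). Suppose that for each $r\in\mathbb R$ the log likelihood ratio is $rZ_T-r^2\mathcal I/2+o_p(1)$, where $Z_T\xrightarrow{d}\mathcal N(0,\mathcal I)$ and $\mathcal I>0$. Suppose also that the targets satisfy $\sqrt T(\theta_{T,r}-\theta_{T,0})\to r\dot\theta$. Then the local minimax risk over finite sets of $r$, as in (4), is at least $\bar\ell(\dot\theta^2/\mathcal I)$.

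Put $\xi_{0,t}=Y_t-\mu_0(W_t)$, and $\xi_{k,t}=\mu_{k-1}(W_{t+1})-\mu_k(W_t)$ for $k\ge1$. Assumption 2 gives

$$\xi_{k,t}=\mathbb E[Y_{t+k}\mid\mathcal F_{t+1}]-\mathbb E[Y_{t+k}\mid\mathcal F_t],\qquad\varepsilon_{k,t}=\sum_{l=0}^k\xi_{k-l,t+l}.$$

For $s\in\mathbb M$, define

$$\dot\mu_k(s)=\mathbb E[\varepsilon_{k,0}(s_0+\dots+s_k)\mid\mathcal F_0],\qquad\dot\mu_{\mathrm D}(s)=\mathbb E[\zeta_0s_{-1}\mid\mathcal H_0].$$

**Lemma 1.**

(i) *Let $v_t$ be stationary and $\mathcal F_{k,t}$-measurable, with $v_0\varepsilon_{k,0}\in L_2$. Then $M(v\varepsilon_k)=\sum_{l=0}^kv_{-l}\xi_{k-l,0}$ for a horizon $k$, and $M(v\zeta)=v_1\zeta_1$. In both cases $\langle M(v\varepsilon_k),s\rangle=\mathbb E[v_0\dot\mu_k(s)]$. Consequently, $s\perp\mathbb C$ if and only if each $\dot\mu_k(s)$ is a function of $W_{k,0}$.*

(ii) *Condition (1) implies Assumption 1.3.*

(iii) *If $A$ has a martingale part, then $\|A\|_{\mathrm b}\to\|M(A)\|$ in probability.*

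*Proof.* (i) The variables $v_t\xi_{k-l,t+l}$ are the martingale increments of $v_t\varepsilon_{k,t}$, so their norms are at most $\|v_0\varepsilon_{k,0}\|$. Shifting the $l$th increment back by $l$ periods changes a partial sum by boundedly many terms. This gives the martingale part.

By stationarity, its inner product with $s$ is $\sum_l\mathbb E[v_0\xi_{k-l,l}s_l]=\mathbb E[v_0\dot\mu_k(s)]$. The treatment equation is handled in the same way. For the last claim, take $v=f-\mathbb E[f\mid W_{k,0}]$ with $f$ bounded and arbitrary.

(ii) By overlap, $A_t=\tau_h(X_t)-\theta$ is in $L_q$. Let $R_t=\mathbb E[A_t\mid\mathcal F_{t-n}]$. Then $A-R$ is a finite sum of shifted martingale differences, so it has a martingale part $m^{(n)}$.

For $t\ge0$, we have $|\mathbb E[R_0R_t]|=|\mathbb E[R_0A_t]|\le C\alpha(n+t)^{1-2/q}$. Hence $\limsup_TT^{-1}\|\sum_{t\le T}R_t\|^2\to0$ as $n\to\infty$. So $m^{(n)}$ is Cauchy, and its limit is $M(A)$.

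(iii) With $m=M(A)$, we have $\mathbb E\|A-m\|_{\mathrm b}^2\le L^{-1}\|\sum_{t\le L}(A_t-m_t)\|^2\to0$. Also $\mathbb E\|m-m'\|_{\mathrm b}^2\le\|m-m'\|^2$ for $m'\in\mathbb M$, so we may assume that $m$ is bounded. The squares in $\|m\|_{\mathrm b}^2$ then converge to $\|m\|^2$ by ergodicity. The cross products form a martingale with variance $O(L/T)$. ∎

**Proof of Theorem 1.** Normality follows from Lemma 1(i) and the martingale central limit theorem. The vector $\lambda_J$ minimizes $\|\psi-\lambda'M(z)\|^2+|\lambda|^2/J$. Comparison with $\lambda=0$ gives $V_J\le V_0$, strictly if $\lambda_J\ne0$. Since $\psi-\psi_J\in\mathbb C$,

$$V_J=V_*+\|\psi_J-\psi_*\|^2.\tag{A1}$$

For a complete list, every centred weight bounded by one is a bounded limit in probability of weights $u_j$. Lemma 1(i) gives $\|M(v\varepsilon_k)\|\le C_k\|v_0\varepsilon_{k,0}\|$. By dominated convergence, the $M(z_j)$ therefore span a dense subspace of $\mathbb C$. Comparison with any fixed, finitely supported $\lambda$ now gives $\limsup_JV_J\le V_*$. ∎

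**Decoupling.** We use the argument of Semenova et al. (2023) and of the revised version of BW. Consider three consecutive stretches of the process, separated by gaps of length $n$. Split the first stretch from the other two, split the second from the third, and then rejoin the first and third. Each step changes the law by at most $\beta(n)$ in total variation.

Thus the middle stretch is within $3\beta(n)$ of being independent of the other two. Apply this to a fold and its training sample, each enlarged by the lags and leads in use. To prove that a quantity computed on one fold tends to zero in probability, it suffices to do so for every deterministic sequence of learners satisfying the rate bounds.

In statements about one fold we accordingly treat the learners as deterministic. Sums then run over the fold, $\|y\|_T^2=T^{-1}\sum_ty_t^2$, and $\Delta_k=\hat\mu_k-\mu_k$.

**Lemma 2.** *For any input to Procedure 2, the values $\hat u_t=f_t-p_t$ satisfy, for all $\kappa=(i,i',l)$,*

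$$T^{-1/2}\Big|\sum_t\hat u_t(\phi_i-\phi_{i'})(W_{k,t})\Big|\le\frac{L\log(1/\pi_\kappa)}{l}+6l\,\|\phi_i-\phi_{i'}\|_T^2,\tag{A2}$$

$$-T^{-1}\sum_t\hat u_tp_t\le4L/\sqrt T.\tag{A3}$$

*If (3) holds and $\|\Delta_k\|=O(T^{-c})$, then $\mathbb E|T^{-1/2}\sum_t\hat u_t\Delta_k(W_{k,t})|=O(T^{-c'})$ for some $c'>0$.*

*Proof.* Consider $\sum_\kappa w_{\kappa,t}v_{\kappa,t}$, including the index $\circ$. By the choice of $p_t$, this sum is positive only if $p_t=1$ and negative only if $p_t=-1$. Its product with $\hat u_t$ is therefore nonpositive.

It follows that $\sum_\kappa w_{\kappa,t}$ does not increase along any residue class modulo $L$. The total starts below one and all factors are at least $1/2$. Hence each $w_\kappa$ is at most one after the last update.

Take logarithms, use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, and add over the $L$ classes:

$$\sum_t\hat u_tv_{\kappa,t}\le L\log(1/\pi_\kappa)+4\sum_tv_{\kappa,t}^2 .$$

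For $\kappa=\circ$ this gives (A3). For the other indices, use $|x-[x]_{1/4}|\le x^2$ and $|\hat u_t|\le2$, and divide by $l$. Exchanging $i$ and $i'$ gives the other sign in (A2).

For the last claim, let $n_r=2^r\lceil T^{c/\gamma}\rceil$ and $i_0=0$. For $r\ge1$, choose $i_r\le2^{n_r}$ attaining the minimum in (3). Then $\|\phi_{i_r}-\mu_k\|\le Cn_r^{-\gamma}$ for all $r\ge0$, and $\Delta_k=\sum_{r\ge0}(\phi_{i_r}-\phi_{i_{r+1}})$ in $L_2$.

Apply (A2) to the $r$th difference with $l=\lceil n_r^{\gamma+1/2}\rceil$. Since $\log(1/\pi_\kappa)\le Cn_r$, the right side has mean at most $CLn_r^{1/2-\gamma}$. These bounds sum to $O(Ln_0^{1/2-\gamma})$. ∎

**Lemma 3.** *Let $u_t$ be a bounded centred weight that uses $n$ lags. Let $y_t$ be $\sigma(W_{k,t})\vee\mathcal G_{t-L}$-measurable, with $\|y\|_T=O_p(1)$. Then $T^{-1}\sum_tu_ty_t=o_p(1)$.*

*Proof.* Clipping $y_t$ at level $R$ changes the average by at most $\|u\|_\infty\|y\|_T^2/R$. So we may assume that $y$ is bounded.

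Let $S$ be a $\mathcal G_{t-L}$-measurable sign. If $(O_s)_{s\le t-L}$ were independent of $(O_s)_{s\ge t-n}$, then $Su_ty_t$ would have mean zero, because $\mathbb E[u_t\mid W_{k,t}]=0$. Hence

$$\mathbb E\big|\mathbb E[u_ty_t\mid\mathcal G_{t-L}]\big|\le C\beta(L-n)\to0 .$$

The variables $u_ty_t-\mathbb E[u_ty_t\mid\mathcal G_{t-L}]$ are bounded and uncorrelated at lags of at least $L$. Their average has variance $O(L/T)$. ∎

**Proof of Theorems 2 and 3.** Call a sequence $y_t$ *negligible* if both $T^{-1/2}\sum_ty_t$ and $\|y\|_{\mathrm b}$ are $o_p(1)$. This can be checked fold by fold. We use two facts.

(N1) Let $v_t$ be $\mathcal F_{k,t}$-measurable with $\|v\|_T=o_p(1)$. Suppose that either $v$ or $\mathbb E[\varepsilon_{k,t}^2\mid\mathcal F_{k,t}]$ is uniformly bounded. Then $v_t\varepsilon_{k,t}$ is negligible.

To see this, note that the terms are uncorrelated beyond a fixed lag. Both second moments are therefore at most $CT^{-1}\sum_t\mathbb E[v_t^2\varepsilon_{k,t}^2]$. In the first case, this tends to zero by truncation of $\varepsilon_{k,t}^2$. In the second case, fix $x>0$ and set $v_t$ to zero from the first date at which $T^{-1}\sum_{s\le t}v_s^2>x$. This preserves measurability, changes nothing with probability tending to one, and gives the bound $Cx$.

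(N2) By Cauchy–Schwarz, $\|y\|_{\mathrm b}^2\le L\|y\|_T^2$.

*The score.* Direct calculation gives

$$\hat g_t-g_t=(\hat\omega_t-\omega_t)\varepsilon_{h,t}-\zeta_t\Big\{\frac{\Delta_h(X_t,1)}{e(X_t)}+\frac{\Delta_h(X_t,0)}{1-e(X_t)}\Big\}-(\hat\omega_t-\omega_t)\Delta_h(W_t),\tag{A4}$$

where $|\hat\omega_t-\omega_t|\le C|\Delta_{\mathrm D}(X_t)|$. The first two terms are negligible by (N1) and overlap. The normalized sum of the third has $L_1$ norm at most $C\sqrt T\,r_{h,T}r_{\mathrm D,T}\to0$. Its block seminorm vanishes by (N2), since $Lr_{h,T}^2\to0$.

*The instruments.* Drop the index $j$ and the argument $W_{k,t}$. With $\hat u_t=f_t-p_t$,

$$\hat z_t-z_t=(\bar f-p_t)\varepsilon_{k,t}-\hat u_t\Delta_k .$$

By (N1) and (N2), this is negligible once we show

$$\|\bar f-p\|_T=o_p(1),\qquad T^{-1/2}\sum_t\hat u_t\Delta_k=o_p(1).\tag{A5}$$

Under Assumption 4(a), the first statement is immediate. For the second, write $\hat u_t\Delta_k=u_t\Delta_k+(\bar f-\hat f)\Delta_k$. The product rate handles the last term. The stationary sequence $u_t\Delta_k$ has mean zero. If $f$ uses $n$ lags, the variance of its normalized sum is at most

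$$C\sum_{s\ge0}\min\big\{r_{k,T}^2,\ \alpha((s-n)_+)^{1-2/q}\big\},$$

with the convention $\alpha(0)=1$. This tends to zero by dominated convergence.

Under Assumption 4(b), the second statement in (A5) is Lemma 2. For the first, use $\bar f-p_t=\hat u_t-u_t$ to write

$$\|\bar f-p\|_T^2=\frac1T\sum_t\hat u_t\bar f-\frac1T\sum_t\hat u_tp_t-\frac1T\sum_tu_t(\bar f-p_t).$$

The middle term is bounded above by (A3). The last term is $o_p(1)$ by Lemma 3, because $p_t$ depends only on $W_{k,t}$ and $\mathcal G_{t-L}$.

For fixed $i$, apply (A2) with $i'=l=1$. This bounds the first term by $2\|\bar f-\phi_i\|_T+O_p(L/\sqrt T)$. Since the dictionary is dense, (A5) follows.

*Conclusion.* Both $\hat g-g$ and the sequences $\hat z_j-z_j$ are negligible. In particular $\hat\theta_0-\theta=O_p(T^{-1/2})$, and this constant sequence has vanishing block seminorm by (N2). Lemma 1(iii) and polarization give $\hat\Omega\xrightarrow{p}\Omega$, and hence $\hat\lambda\xrightarrow{p}\lambda_J$.

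The expansion of $\hat\theta_J$ and Theorem 3 follow. By a diagonal argument, the expansion also holds along some $J_T\to\infty$. Finally, $\psi_{J_T}\to\psi_*$ by (A1) and Theorem 1. ∎

**Proof of Theorem 4.**

*Step 1: Any admissible path.* For $t\ge1$, Bayes' rule gives

$$(\mu_k^\delta-\mu_k)(W_t)=\mathbb E\Big[\varepsilon_{k,t}\prod_{l=0}^k\rho_{\delta,t+l}\,\Big|\,\mathcal F_t\Big],\qquad(e^\delta-e)(X_t)=\frac{\mathbb E[\zeta_t\rho_{\delta,t-1}\mid\mathcal H_t]}{\mathbb E[\rho_{\delta,t-1}\mid\mathcal H_t]} .$$

After division by $\delta$, these converge in $L_2$ to shifts of $\dot\mu_k(s)$. Each $\dot\mu_k(s)$ is thus a function of $W_{k,0}$, and $s\perp\mathbb C$ by Lemma 1(i).

Let $\delta=r/\sqrt T$ and $\Lambda_T=\prod_{t=0}^{T+h}\rho_{\delta,t}$. A Taylor expansion and the ergodic theorem give

$$\log\Lambda_T=rT^{-1/2}\sum_ts_t-r^2\|s\|^2/2+o_p(1).$$

Also $\mathbb E[\rho_\delta^4\mid\mathcal F_0]\le1+C\delta^2$, so $\Lambda_T$ is bounded in $L_4$. For $r\neq0$,

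$$\sqrt T\{\theta_T(\delta)-\theta\}=\mathbb E\Big[\frac{\Lambda_T}{\sqrt T}\sum_t\{\tau_h(X_t)-\theta\}\Big]+r\,\mathbb E\Big[\frac{\Lambda_T}{T}\sum_t\frac{(\tau_h^\delta-\tau_h)(X_t)}{\delta}\Big].$$

The first integrand is bounded in $L_{4/3}$, hence uniformly integrable. By the joint central limit theorem, its mean tends to $r\langle M(\tau_h-\theta),s\rangle$.

By overlap and the ergodic theorem, the average in the second term converges in $L_2$ to $\mathbb E[\omega_0\dot\mu_h(s)]=\langle M(\omega\varepsilon_h),s\rangle$. The total limit is therefore $r\langle\psi,s\rangle=r\langle\psi_*,s\rangle$.

For $s\ne0$, the minimax theorem now gives the lower bound $\bar\ell(\langle\psi_*,s\rangle^2/\|s\|^2)$. If $V_*=0$, then (4) is trivial. Otherwise, it suffices to show that $\psi_*$ is an $L_2$ limit of admissible scores. We do so in Steps 2 and 3.

Next, suppose an estimator has the expansion $T^{-1/2}\sum_tm_t+o_p(1)$ with $m\in\psi+\mathbb C$. Then $\langle m,s\rangle=\langle\psi,s\rangle$. By Le Cam's third lemma, its normalized error about $\theta_T(\delta)$ tends to $\mathcal N(0,\|m\|^2)$ for every $r$. The left side of (4) therefore equals $\bar\ell(\|m\|^2)$.

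*Step 2: Markov laws.* Let $\mathbb S$ be the closed space of variables $a(W_0,Y_0,X_1)+b(X_1)\zeta_1$, with $a,b\in L_2$ and $\mathbb E[a\mid W_0]=0$.

For bounded $a$ and $b$, the path $\rho_\delta=(1+\delta a)(1+\delta b\zeta_1)$ preserves the Markov property and has propensity score $e+\delta be(1-e)$. It is therefore admissible for every $H$. So admissible scores are dense in $\mathbb S$, and $\mathbb S\subset\mathbb C^\perp$.

Let $\chi$ be the right side of (5). We show that $\chi\in\mathbb S$ and $\psi-\chi\in\mathbb C$, which implies $\chi=\psi_*$.

For $l\ge1$, the Markov property gives $\bar\omega_l(W_t)=\mathbb E[\bar\omega_{l-1}(W_{t-1})\mid W_t]$. This is a function of $X_t$, since $D_t$ is independent of the past given $X_t$. Both sums in (5) thus lie in $\mathbb S$.

Let $m=M(\tau_h-\theta)$ and $\mathcal P_t=\mathbb E[\cdot\mid\mathcal F_{t+1}]-\mathbb E[\cdot\mid\mathcal F_t]$. These projections are mutually orthogonal, so

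$$\sum_{n=1}^{T-1}\Big\|\mathcal P_0\sum_{t=1}^n\tau_h(X_t)-m\Big\|^2\le\Big\|\sum_{t=1}^T\{\tau_h(X_t)-\theta-m_t\}\Big\|^2=o(T).$$

Hence $m$ is a limit of variables of the form $v(W_1)-\mathbb E[v(W_1)\mid W_0]$. These lie in $\mathbb S$, because $v(W_1)=\mathbb E[v(W_1)\mid X_1]+\{v(X_1,1)-v(X_1,0)\}\zeta_1$. So $\chi\in\mathbb S$.

Now put $u^{(l)}_t=\bar\omega_{l-1}(W_{t-1})-\bar\omega_l(W_t)$. This is a centred weight for every equation. Lemma 1(i) and telescoping give

$$\sum_{l=1}^hM(u^{(l)}\varepsilon_{h-l})=\sum_{l=0}^h\{\omega_{-l}-\bar\omega_l(W_0)\}\xi_{h-l,0}.$$

We have $\xi_{0,0}=\nu_0$, and $\xi_{k,0}=\nu_k+\tau_{k-1}(X_1)\zeta_1$ for $k\ge1$. It follows that

$$\psi-\chi=\sum_{l=1}^hM(u^{(l)}\varepsilon_{h-l})+\sum_{l=1}^hM(u^{(l)}\tau_{h-l}\zeta).$$

The first sum is in $\mathbb C$. So is the second, as truncation of $\tau_{h-l}$ shows.

*Step 3: The rank condition.* Let $\xi=(\xi_{0,0},\dots,\xi_{H,0})'$, so that $\nu=\mathbb E[\xi\mid\mathcal H_1]$. Both vectors have bounded $q$th moments given $\mathcal F_0$. Let $\tilde\nu$ be $\nu\mathbf 1\{|\nu|\le R\}$ minus its mean given $\mathcal F_0$. For $R$ large,

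$$\Sigma:=\mathbb E[\xi\tilde\nu'\mid\mathcal F_0]=\mathbb E[\nu\nu'\mathbf 1\{|\nu|\le R\}\mid\mathcal F_0]\succeq cI/2 .$$

Take a bounded $\mathcal H_1$-measurable $a$ with $\mathbb E[a\mid\mathcal F_0]=0$, a bounded $b=b(X_1)$, and bounded functions $d_0,\dots,d_H$ of $W$. Let $\nabla d$ have entries $d_{k-1}(W_1)-d_k(W_0)$, with $d_{-1}=0$. For small $\delta\neq0$, define

$$N_\delta=(1+\delta b\zeta_1)(\xi+\delta\nabla d),\qquad G_\delta=\mathbb E[N_\delta\tilde\nu'\mid\mathcal F_0]^{-1}\,\mathbb E[(\delta^{-1}+a)N_\delta\mid\mathcal F_0],$$

$$\rho_\delta=(1+\delta a-\delta\tilde\nu'G_\delta)(1+\delta b\zeta_1).$$

As $\delta\to0$, $G_\delta$ converges uniformly to $\Sigma^{-1}\mathcal R$, where $\mathcal R=\mathbb E[(a+b\zeta_1)\xi+\nabla d\mid\mathcal F_0]$ is bounded. So $\rho_\delta$ is a path with score

$$a+b\zeta_1-\tilde\nu'\Sigma^{-1}\mathcal R.\tag{A6}$$

By construction, $\mathbb E[\rho_\delta(\xi+\delta\nabla d)\mid\mathcal F_0]=0$. With $\mu_k^\delta=\mu_k+\delta d_k$, this says

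$$\mathbb E_{Q_\delta}[Y_t\mid\mathcal F_t]=\mu_0^\delta(W_t),\qquad\mathbb E_{Q_\delta}[\mu_{k-1}^\delta(W_{t+1})\mid\mathcal F_t]=\mu_k^\delta(W_t).$$

The propensity score is $e+\delta be(1-e)$. Iterated expectations show that the path is admissible.

By conditional Cauchy–Schwarz, (A6) is $L_2$-continuous in $(a,b,d)$. So $a+b\zeta_1$ is a limit of admissible scores whenever $(a,b,d)$ is square integrable and $\mathcal R=0$.

Let $s\in\mathbb C^\perp$. Then $s=a+b\zeta_1$, where $a=\mathbb E[s\mid\mathcal H_1]$ and $b=\mathbb E[s\zeta_1\mid\mathcal H_1]/\{e(1-e)\}(X_1)$. By Lemma 1(i), $b$ is a function of $X_1$ and $d_k=\dot\mu_k(s)$ is a function of $W_0$. All of these are square integrable. Moreover,

$$d_k(W_0)=\sum_{l=0}^k\mathbb E[\xi_{k-l,l}s_l\mid\mathcal F_0]=\mathbb E[\xi_{k,0}s+d_{k-1}(W_1)\mid\mathcal F_0],$$

which is $\mathcal R=0$. Taking $s=\psi_*$ completes the proof. ∎

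**Proof of Theorem 5.**

*Step 1: Optimal weights exist.* For $v=(v_k)_{k\in\mathcal K}$ with $v_k\in L_2(\mathcal F_{k,0})$, let $\mathcal Av=\sum_kM(v_k\varepsilon_k)$. This operator is bounded, because the conditional variances are bounded. By Lemma 1(i),

$$\mathcal Av=\Gamma'\xi+v_{\mathrm D,1}\zeta_1,\qquad\Gamma_k=\sum_{l=0}^{H-k}v_{k+l,-l}.$$

Conditioning on $\mathcal H_1$ gives $\|\mathcal Av\|^2\ge\mathbb E[(\Gamma'\nu)^2]\ge c\|\Gamma\|^2$. For a horizon $k$, $v_k$ equals $\Gamma_k$ minus the lag of $\Gamma_{k+1}$, where $\Gamma_{H+1}=0$. By overlap, $\|v_{\mathrm D}\|\le C(\|\mathcal Av\|+\|\Gamma\|)$. Hence $\|\mathcal Av\|\ge c\|v\|$.

Let $\mathbb U$ be the closed space of square-integrable centred weights. Bounded centred weights with finitely many lags are dense in $\mathbb U$. So $\mathbb C=\mathcal A\mathbb U$, and $\psi-\psi_*=\mathcal Aa^*$ for a unique $a^*\in\mathbb U$.

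*Step 2: Reduction to deterministic weights.* Let $f^\circ_{j,A}$ be $\hat f_{j,A}$ with both averages replaced by expectations. Let $u_j^\circ$ be $f_j$ minus these cell values. Let $\Omega^\circ$ be the expected Gram matrix of $(g-\theta,(u_j^\circ\varepsilon_{k_j})_{j\le J})$ under $\langle\cdot,\cdot\rangle_{\mathrm b}$. Compute $\lambda^\circ$ from $\Omega^\circ$ as in (2).

Each cell average and each entry of this Gram matrix is, up to a factor tending to one, an average of at least $T/(2L)$ identically distributed terms. Each term depends on $O(L)$ consecutive dates and has $L_{q/2}$ norm $O(L)$.

Truncate the terms at $T^{1/4}$. Since $\sum_s\alpha(s)<\infty$, the truncated average has variance $O(L^2T^{-1/2})$. The discarded part has $L_1$ norm $O(L^{q/2}T^{(1-q/2)/4})$. There are $O(J^2)$ averages, so all of them lie within $O_p(T^{-c})$ of their means.

By (A4) and Hölder's inequality, $\|\hat g-g\|_T=O_p(T^{-c})$. Also $\max_j\|\hat z_j-u_j^\circ\varepsilon_{k_j}\|_T=O_p(T^{-c})$ and $\hat\theta_0-\theta=O_p(T^{-1/2})$. With (N2), these give $\hat\Omega-\Omega^\circ=O_p(T^{-c})$. The ridge inverses have norm at most $J$, so $\hat\lambda-\lambda^\circ=O_p(T^{-c})$.

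Two numbers at distance $x$ are rounded differently with probability at most $Lx$. With probability tending to one, all rounded estimates thus equal the rounded values of $f^\circ_{j,A}$ and $\lambda_j^\circ$. We use the latter from now on and condition on $U$. Then $a_{k,t}$ is a stationary sequence for each $T$.

The ridge criterion gives $|\lambda^\circ|^2\le J\Omega^\circ_{gg}=O(J)$, so $\sum_j|\lambda_j^\circ|=O(J)$. Put $a_k^\circ=\sum_{j:k_j=k}\lambda_j^\circ u_j^\circ$. Then $\|a-a^\circ\|_\infty=O(J/L)$ and $\|a\|_\infty=O(J)$. The clipping in step 3 of Procedure 3 is therefore eventually inactive.

*Step 3: The weights converge.* Suppose $\sum_j|\lambda_j|=O(J)$, and put $v_k=\sum_{j:k_j=k}\lambda_ju_j^\circ$. A block sum of $\sum_kv_k\varepsilon_k$ differs from that of $\mathcal Av$ by $O(J)=o(\sqrt L)$ in $L_2$. Therefore

$$\{(1,-\lambda')\Omega^\circ(1,-\lambda')'\}^{1/2}=\|\psi-\mathcal Av\|+o(1).$$

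Cells of probability below $1/L$ have total probability at most $J/L$. By martingale convergence, $u_j^\circ\to u_j$ in $L_2$ for each fixed $j$. Comparing $\lambda^\circ$ with fixed vectors, as in Theorem 1, gives

$$\limsup_T\|\psi-\mathcal Aa^\circ\|^2\le V_* .$$

By Step 1, $a^\circ$ is bounded in $L_2$. For a cell $A$ of any fixed partition, $\mathbb E[a_k^\circ\mathbf 1\{W_{k,0}\in A\}]=O(J^2/L)\to0$. Every weak limit point of $a^\circ$ thus lies in $\mathbb U$, and so $\langle\psi_*,\mathcal Aa^\circ\rangle\to0$. Consequently,

$$\|\psi-\mathcal Aa^\circ\|^2=V_*+\|\mathcal A(a^*-a^\circ)\|^2+o(1).$$

It follows that $a^\circ\to a^*$, and hence $a\to a^*$, in $L_2$.

*Step 4: Balancing changes the weights little.* Fix a fold and an equation. Decoupling applies because $b_T\ge L$ and only $J$ lags are used. Put $\tilde p_t=Lp_t$, so that $\hat a_{k,t}=a_{k,t}-\tilde p_t$. By (A3),

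$$\|\tilde p\|_T^2\le T^{-1}\sum_ta_{k,t}\tilde p_t+4L^3/\sqrt T.$$

Thus $\|\tilde p\|_T=O_p(1)$.

Let $u$ be a bounded centred weight with finitely many lags. Lemma 3 and the last display give $\|\tilde p\|_T\le\|a_k-u\|_T+o_p(1)$. Since $u$ can be arbitrarily close to $a_k^*$, we obtain $\|\tilde p\|_T=o_p(1)$. Hence $\|\hat a_k-a_k^*\|_T=o_p(1)$.

Now write

$$\hat a_k\hat\varepsilon_k-a_k^*\varepsilon_k=(\hat a_k-a_k^*)\varepsilon_k-\hat a_k\Delta_k .$$

The first term is negligible by (N1). The second is negligible by Lemma 2 and (N2), since polynomial rates absorb powers of $L$.

So $\hat g^*-\theta$ differs negligibly from $g-\theta-\sum_ka_k^*\varepsilon_k$, whose martingale part is $\psi_*$. This gives the expansion. Lemma 1(iii) gives consistency of $\hat V_*$. Equality in (4) follows from Step 1 of the proof of Theorem 4. ∎

**Proof of Theorem 6.** Reveal $D_0$ as well. Relative to the law with independent uniform coordinates, the data have density

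$$\prod_{t=1}^{T+1}\{1+T^{-1/8}S_{t-1}\sigma(X_t)\}\{1+rT^{-3/8}Y_t\sigma(X_t)\}.$$

Cut $[0,1]$ into $T^3$ equal intervals. On each interval, let $\sigma$ equal an independent random sign on the left half and the opposite sign on the right half. This is a mixture in the style of Robins and Ritov (1997) and Balakrishnan, Kennedy and Wasserman (2023).

Suppose no two $X_t$ share an interval. Averaging over $\sigma$ then gives $\prod_t(1+rS_{t-1}Y_t/\sqrt T)$. This product is itself a probability density. Under it, the $X_t$ are independent and uniform, so two of them share an interval with probability $O(1/T)$.

The mixture is therefore within $O(1/T)$ of this law in total variation. The latter family is locally asymptotically normal with $\mathcal I=1$. Since $\theta=2r/\sqrt T$ for every $\sigma$ and $\ell$ is bounded, the minimax theorem gives the claim. ∎

**Proof of Theorem 7.** We have $\mu_k(W_0)=\mathbb E[\mu_0(W_k)\mid W_0]$, so $\|\mu_k-\mathbb E[Y_0]\|\le C\varrho^k$. The same bound follows for $\xi_{k,0}$, $\nu_k$ and $\tau_k$. Since $\mathbb E[\omega_0]=0$, taking adjoints gives $\|\bar\omega_l\|\le C\varrho^l$. All these variables are uniformly bounded.

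The $l$th term of each sum in (5) thus has norm at most $C\varrho^{\max(l,h-l)}$. Summing autocovariances gives $\|M(\tau_h-\theta)\|\le C\varrho^h$. Hence $\|\psi_*\|\le C\varrho^{h/2}$.

By Lemma 1(i),

$$V_0=\sum_{k,k'=0}^h\mathbb E[\omega_{k-h}\,\omega_{k'-h}\,\xi_{k,0}\,\xi_{k',0}]+o(1).$$

The summands are bounded by $C\varrho^{k+k'}$. By mixing, each tends to $\mathbb E[\omega_k\omega_{k'}]\,\mathbb E[\xi_{k,0}\xi_{k',0}]$, which is zero for $k\ne k'$. Finally, $\sum_k\mathbb E[\xi_{k,0}^2]=\lim_k\mathbb E[\varepsilon_{k,0}^2]=\operatorname{Var}(Y_0)$. ∎
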